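# Complete Fault Tolerance of Feedforward Neural Nets: Two Copies and a Small Referee

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Phatak and Koren proved that replication needs at least three groups of hidden units to make a sigmoidal net with an essential output link tolerate all single faults. We study the same problem when the added units may be connected in any way. Redundancy is counted in hidden units, weights are unrestricted real numbers, and correctness is required on a finite training set.

Consider a net of any topology with $m$ logistic hidden units and $q$ outputs. We extend it to a completely fault tolerant net with $2m+O(m^{2/3}+\sqrt{m\log\log H}+q)$ hidden units, provided that $\log\log H\le m$. Here $H$ bounds the sizes of the net and the training set, the weighted sums, and the reciprocal of the output margin. If the given net has one hidden layer, $2m+O(\sqrt{qm}+q)$ units suffice regardless of $H$. The factor 2 is optimal among designs that retain the given hidden units. For every nonconstant one-output net with one hidden layer, linearly independent input weights, nonzero output weights and no direct input–output links, such designs need $2m-2$ units on a suitable training set.

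Two further bounds show that smooth units and extra layers are both needed for this saving. On suitable tasks solved by $m$ hard-limiting hidden units, every hard-limiting net that tolerates $f$ stuck units needs $(2f+1)(m-1)$ of them, whatever its topology. If the fault tolerant net must have a single hidden layer and no direct input–output links, no constant factor suffices.

## I Introduction

A net is completely fault tolerant if no single fault changes its answer on any training pattern. Triple Modular Redundancy (TMR) achieves this with three copies and a vote. A basic question is whether the weighted sums that a net already computes allow a cheaper solution.

Phatak and Koren [1] examined the scheme in which the hidden units are replicated and each output unit sums over the groups. Their main theorem states that at least three groups are needed if cutting some link into an output unit causes an error. They concluded that less than TMR cannot give complete fault tolerance. Their proof, however, concerns replication only. Tchernev, Mulvaney and Phatak [2, 3] continued this work and analyzed the $n$–$k$–$n$ encoder. Berman, Parberry and Schnitger [4] obtained tolerance to random faults in discrete nets with a log-linear increase in size. El Mhamdi and Guerraoui [5] bounded the output error caused by failed units. Anshu et al. [6] protected general circuits against large numbers of adversarial errors. To our knowledge, the constant factor needed for a single fault has not been determined outside the replication scheme.

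Two ideas from elsewhere underlie our construction. The first is the checksum, which Huang and Abraham [7] used to protect matrix operations and Dutta et al. [8] applied to the linear operations of a net. Such checksums do not verify the nonlinear activations. The second is refereed delegation, developed by Canetti, Riva and Rothblum [9] and applied to machine learning in [10]. There, a referee finds the first step at which two executions disagree and recomputes it. That referee can ask for the operands of the disputed step. A referee inside a feedforward net has fixed links, and providing a selection unit for every step would cost as much as a third copy.

We show that the operands can instead be recovered from the way the disagreement spreads to later units. This lowers the redundancy from 3 to $2+o(1)$ for logistic nets of any topology in which $q$ and $\log\log H$ are $o(m)$ (Theorem 1). The theorem of [1] remains true for replication, but its broader conclusion fails when hidden units are counted. We then prove a matching lower bound for every way of adding units to a given net from a broad class (Theorem 2). Finally, we extend the factor 3 to arbitrary designs made of hard-limiting units (Theorem 3), and replace it by an unbounded factor for designs with one hidden layer (Theorem 4). Both of these are bounds for suitably chosen tasks.

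Section II fixes the model. Section III gives the construction and Section IV the matching lower bound. Section V treats the two restricted kinds of net, and Section VI concludes. The longest proof is in the appendix.

## II Topology and Fault Model

**(a) Topology :** The hidden units of a net are ordered. Unit $k$ outputs $h_k=\sigma(z_k)$, where its resultant input $z_k=z_k(x,h)$ is an affine function of the input $x$ and of $h_1,\dots,h_{k-1}$. Links may thus skip layers. Unless stated otherwise, $\sigma(z)=1/(1+e^{-z})$. We use the facts

$$|\sigma''|\le\sigma'\le\tfrac14,\qquad \sigma'(z+u)\le e^{|u|}\sigma'(z),\qquad \rho(z):=\frac1{\sigma'(z)}=2+e^z+e^{-z}=4\cosh^2\frac z2. \tag{1}$$

Output unit $i$ receives an affine function $Y_i$ of $x$ and $h$, and its answer is the sign of $Y_i$.

The net to be protected is the *seed*. It has $m$ hidden and $q$ output units and correctly classifies a finite training set $T$, with margin $\mu=\min_{i,\,x\in T}|Y_i(x)|>0$. Let $H\ge\max\{16,\,2m,\,|T|,\,1/\mu\}$ be large enough that, for every unit and every $x\in T$,

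$$|\text{contribution of the bias and the inputs}|+\sum|\text{weights from hidden units}|\le H. \tag{2}$$

Thus $\log H$ is roughly a word length. Logarithms are to base 2, and the constants in $O(\cdot)$ are absolute.

An *extension* of the seed is a net that contains the seed's hidden units with exactly their original incoming links, weights and biases. Its other hidden units and all parameters of its output units are arbitrary. Replication and TMR both produce extensions.

**(b) Fault Model :** Let $W$ be the largest magnitude of a parameter of the net. A single fault is one of the following:

1. One hidden unit outputs an arbitrary value in $[0,1]$, which may depend on the pattern.
2. One weight or bias of an output unit takes an arbitrary value in $[-W,W]$.

A net is *completely fault tolerant* if it classifies $T$ correctly under at most one fault. A faulty weight or bias of a hidden unit is a fault of the first kind, so all the stuck-at $0$ and $\pm W$ faults of [1] are included. Our constructions tolerate this whole class. Our lower bounds use only stuck-at faults.

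## III A Procedure to Build a Fault Tolerant Net from Two Copies

The procedure has four steps.

**Step 1.** Keep the seed's hidden units as copy $A$, with resultant inputs $a_k$ and outputs $A_k$. Add a copy $B$, with resultant inputs $b_k$ and outputs $B_k$.

**Step 2.** Feed the discrepancies $d_k=B_k-A_k$ into later units of $B$. These links have no effect unless a fault occurs.

**Step 3.** Add a small referee. It tests whether $A_j=\sigma(a_j)$ at the first discrepancy and then estimates the correct outputs.

**Step 4.** Replicate only the referee, and let the output units sum the results.

**Theorem 1 :** *Every seed has a completely fault tolerant extension whose number of hidden units is at most*

*(i) $2m+O(\sqrt{qm}+q)$, if the seed has one hidden layer;*

*(ii) $2m+O(m^{2/3}+\sqrt{m\log\log H}+q)$, for any topology, if $\log\log H\le m$.*

We describe referees as *programs*. A step of a program applies one of the operations $uv$, $\sigma(u)$, $e^u$ or $\max(u,0)$ to affine combinations of the program's inputs and earlier results. The outputs are also affine combinations. Absolute values, minima and medians of three numbers take $O(1)$ steps. Every program computes a continuous function.

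The first lemma carries out Step 4. Its simulation of arithmetic by sigmoidal units is standard; see, for example, [11].

**Lemma 1 :** *Suppose a program with $n$ steps reads $x$ and the outputs of a net of $M$ hidden units. Suppose it produces numbers $\hat Y_i$ with $|\hat Y_i-Y_i(x)|\le\mu/2$ whenever $x\in T$ and at most one of these units is faulty. Then adding $O(n+q)$ hidden units yields a completely fault tolerant net.*

**Proof :** The limits

$$e^u=\lim_{L\to\infty}e^L\sigma(u-L),\qquad \max(u,0)=\lim_{L\to\infty}u\,\sigma(Lu),$$

$$u^2=\lim_{\tau\to0}\frac{\sigma(1+\tau u)+\sigma(1-\tau u)-2\sigma(1)}{\tau^2\sigma''(1)}$$

are uniform on compact sets, and $4uv=(u+v)^2-(u-v)^2$. Hence $O(1)$ units approximate any step to any accuracy on a compact set. Affine combinations are absorbed into the weights of the units that read them. By induction on the steps, a net of $O(n)$ units provides affine combinations within $\mu/4$ of the $\hat Y_i$ throughout $T\times[0,1]^M$.

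Make six disjoint copies of this net. In each copy, add one voting unit per output, fed by a large multiple of the estimate. Use a positive multiple in three copies and a negative multiple in the other three. Each estimate has the correct sign and magnitude at least $\mu/4$, so the multiple can be chosen to bring each vote within $0.1$ of its intended value 0 or 1.

Give each output unit bias 0, weight $W$ from its three positive voters, and weight $-W$ from its three negative voters. Here $W$ is any number exceeding all other parameter magnitudes. If the referees and the output unit are healthy, its resultant input has the correct sign and magnitude at least $2.4W$. A fault in a referee changes this by at most $W$, and a fault in an output parameter changes it by at most $2W$. **Q. E. D.**

The same construction serves for the symmetric sigmoids of [1]. The affine change of range is absorbed into the hidden weights and biases, and the offsets of the six voters cancel.

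The next lemma drives Step 3. A chain of $s$ units is summarized by two checksums in which later units dominate earlier ones. The later units are peeled off one at a time, until the unit under suspicion dominates.

Let $C\ge10H^2$, $0<\epsilon\le1/(C+1)$ and $\epsilon_t=\epsilon^{3^{t-1}}$. For a chain with $|a_t|\le H$ and $A_t\in[0,1]$, $1\le t\le s$, define

$$Z_0=U_0=0,\qquad Z_t=a_t+\epsilon_tZ_{t-1},\qquad U_t=A_t+\epsilon_tU_{t-1}. \tag{3}$$

The *checksums* $Z_s$ and $U_s$ are affine in $x$ and $A$, so forming them takes no program steps. Given functions $N_2,\dots,N_s$, start from $\hat Z_s=Z_s$, $\hat U_s=U_s$ and compute

$$\hat Z_{t-1}=\frac{N_t(\hat Z_t)}{\epsilon_t},\qquad \hat U_{t-1}=\frac{\hat U_t-\sigma\big(\hat Z_t-N_t(\hat Z_t)\big)}{\epsilon_t}\qquad(t=s,\dots,2). \tag{4}$$

Put $R_t=\hat U_t-\sigma(\hat Z_t)$.

**Lemma 2 :** *Suppose that for every $t>t_0$ we have $A_t=\sigma(a_t)$ and*

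$$|N_t(z)-(z-a_t)|\le C\epsilon_t^2\quad\text{whenever}\quad|z-a_t|\le3H\epsilon_t. \tag{5}$$

*Then $R_{t_0}$ is within $H\epsilon$ of $A_{t_0}-\sigma(a_{t_0})$.*

**Proof :** By (3), $|Z_t|\le2H$ and $0\le U_t\le2$. We claim that $|\hat Z_t-Z_t|$ and $|\hat U_t-U_t|$ are at most $\epsilon_t^2$ for all $t\ge t_0$.

This is clear for $t=s$. If it holds for some $t>t_0$, then $|\hat Z_t-a_t|\le3H\epsilon_t$, so (5) applies. The numerators in (4) then differ from $\epsilon_tZ_{t-1}$ and $\epsilon_tU_{t-1}$ by at most $(C+1)\epsilon_t^2$. The errors at $t-1$ are therefore at most $(C+1)\epsilon_{t-1}^3\le\epsilon_{t-1}^2$, which proves the claim.

At $t_0$ we obtain $|\hat Z_{t_0}-a_{t_0}|\le3H\epsilon$ and $|\hat U_{t_0}-A_{t_0}|\le3\epsilon$. The error in $R_{t_0}$ is at most $3\epsilon+3H\epsilon/4\le H\epsilon$. **Q. E. D.**

Given a threshold $\theta>0$, let $\varphi(u)$ equal 0 for $u\le\theta/3$, equal 1 for $u\ge2\theta/3$, and be linear in between. Let $Y_i^A$ and $Y_i^B$ denote the seed's output sums evaluated on the two copies.

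**Proof of Theorem 1(i) :** Let $s=\lceil\sqrt{m/q}\,\rceil$. Add fewer than $s$ idle units, so that the hidden units split into chains of length $s$. Put

$$\theta=\sigma(-H)\le H^{-3},\qquad C=10H^2,\qquad\epsilon=H^{-4},\qquad\kappa=\min\{\theta/3,\ \epsilon_s^2/\rho(H)\}.$$

Choose $K$ with $\sigma(H-K\theta/3)\le\kappa$. Within each chain, set $b_t=a_t+Kd_{t-1}$, where $d_0=0$.

Discrepancies vanish except in the faulty chain, from the faulty position onward. Suppose $|d_{t-1}|\ge\theta/3$. Then both units at position $t$ are healthy, and $B_t$ is within $\kappa$ of 0 or 1. Since $A_t\in[\theta,1-\theta]$, it follows that

$$|d_t|\ge2\theta/3\qquad\text{and}\qquad|\varphi(d_t)-d_t-A_t|\le\kappa. \tag{6}$$

By induction, (6) holds at all later positions too. In other words, the discrepancies reveal the later outputs of copy $A$.

Define $N_t(z)=\rho(z)\big(\sigma(z)-\varphi(d_t)+d_t\big)$. Let $\xi=z-a_t$ with $|\xi|\le3H\epsilon_t$, so that $e^{|\xi|}\le2$. At the positions just considered, Taylor's theorem, (1) and (6) give

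$$|N_t(z)-\xi|\le\xi^2+2\rho(H)\kappa\le C\epsilon_t^2.$$

Hence Lemma 2 applies at every position $t_0$ with $\varphi(|d_{t_0}|)>0$.

The referee obtains the faulty chain's $d_t$ by summing the discrepancies at position $t$ over all chains. For each chain $g$ it computes $I_g=\min(1,3|d_{g,s}|/\theta)$ from that chain's last discrepancy. If some $\varphi(|d_t|)$ is positive, then $I_g$ is 1 on the faulty chain and 0 elsewhere. Sums weighted by the $I_g$ then select that chain's checksums and its output weights $c_{it}$. The referee runs (4) once and returns

$$\hat Y_i=Y_i^A-\sum_tc_{it}\,\varphi(|d_t|)\,R_t.$$

If all $\varphi(|d_t|)$ vanish, the selection is irrelevant.

Let $r_t=A_t-\sigma(a_t)$ in the faulty chain. Then $Y_i=Y_i^A-\sum_tc_{it}r_t$. Also $|r_t|\le|d_t|$, because $r_t=-d_t$ if $A_t$ is faulty and $r_t=0$ otherwise. Thus $|r_t|\le\theta$ when $\varphi(|d_t|)<1$, while $|R_t-r_t|\le H\epsilon$ when $\varphi(|d_t|)>0$. Consequently

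$$|\varphi(|d_t|)R_t-r_t|\le\max(\theta,H\epsilon)=H^{-3}.$$

By (2), $|\hat Y_i-Y_i|\le H^{-2}\le\mu/2$. The program has $O(m/s+qs)$ steps, and Lemma 1 completes the proof. **Q. E. D.**

This construction sacrifices part of copy $B$ after a fault. In a deep seed a fault also corrupts the later units of its own copy, so the other copy must stay usable. Part (ii) therefore uses very weak coupling. Its proof is in the appendix.

## IV A Lower Bound for All Extensions

We now show that the factor 2 cannot be lowered, however the added units are arranged. There is no restriction on their depth or their weights.

**Theorem 2 :** *Let the seed have one hidden layer of $m\ge3$ units with linearly independent input weight vectors. Let it have one output, $Y=\sum_jc_j\sigma(z_j)-c_0$, where $c_1,\dots,c_m\ne0$ and $Y$ takes both signs. Then there is a finite training set $T$, labeled by the seed, with the following property. In every extension with fewer than $2m-2$ hidden units, some unit of the seed causes an error on $T$ when its output is stuck at a constant $\tau\in[0,1]$, whatever the value of $\tau$.*

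We use two published facts. First, for logistic nets with fixed numbers of inputs and units, the sets on which the output sum is positive form a class of finite Vapnik–Chervonenkis (VC) dimension [12]. Second, for a measurably parametrized class of finite VC dimension and any $\kappa>0$, an independent random sample meets every member of probability at least $\kappa$, with probability tending to 1 as the sample grows [13].

**Proof :** Restrict the inputs to an affine subspace on which $z=(z_1,\dots,z_m)$ are coordinates. Let $\Omega$ be an open unit ball centered at a zero of $Y$. We construct a volume-preserving flow that changes the correct label but is invisible to the faulty net.

**[I] The flow.** The extension has at most $m-3$ added units. These units and the output unit see the inputs and the seed only through a vector

$$L=\sum_{i=1}^m(\alpha_iz_i+\beta_ih_i),$$

where $\alpha_i,\beta_i$ are fixed vectors of dimension at most $m-2$.

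Consider the matrix with columns $\alpha_i+\beta_it_i$ over the field $\mathbb R(t_1,\dots,t_m)$. Let $r$ be its rank and choose $r$ independent rows. Each $r\times r$ minor in these rows is a multi-affine polynomial in the variables of its own columns. Choose a minor having a coefficient of largest magnitude among all these minors. Let $I$ be its set of columns, and take any $j\notin I$.

Cramer's rule expresses column $j$ through the columns in $I$. The relation holds in all rows, since the chosen rows span the others. Clear the denominator, set $t_j=0$, and divide by the largest coefficient. This gives a polynomial identity

$$p\,\alpha_j=\sum_{i\in I}p_i\,(\alpha_i+\beta_it_i) \tag{7}$$

with the following properties:

* $|I|\le m-2$ and $j\notin I$;
* $p$ is multi-affine in $(t_l)_{l\in I}$, and its largest coefficient has magnitude 1;
* $p_i$ is multi-affine in $(t_l)_{l\in I\setminus\{i\}}$, with coefficients of magnitude at most 1.

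If $r=0$, take $I=\emptyset$ and $p=1$. Substitute $t_l=\sigma'(z_l)$ and define the vector field

$$X=p\,\frac{\partial}{\partial z_j}-\sum_{i\in I}p_i\,\frac{\partial}{\partial z_i}.$$

It is bounded and smooth, so it has a flow $\Phi_u$. No component of $X$ depends on its own coordinate, so the flow preserves volume. When $h_j$ is stuck at $\tau$ and $h_i=\sigma(z_i)$ for $i\ne j$, identity (7) says that $XL=0$. The output sum $F$ of the faulty net is therefore constant along the flow.

**[II] The flow crosses the decision surface.** We have

$$XY=c_j\,\sigma'(z_j)\,p-\sum_{i\in I}c_i\,\sigma'(z_i)\,p_i.$$

This depends only on the coordinates in $I\cup\{j\}$. Some index $l$ lies outside that set, and $\partial Y/\partial z_l\ne0$. Hence those coordinates range over an open set on the surface $\{Y=0\}\cap\Omega$.

Suppose $XY$ vanished on this surface. Differentiating in $z_j$ would give $\sigma''(z_j)\,p=0$ on an open set. Since $\sigma'$ is nonconstant on every interval, $p$ would be the zero polynomial, which it is not.

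So $Y$ changes sign along some orbit in $\Omega$. There are then a closed ball $D\subset\Omega\cap\{Y>0\}$ of positive radius and a time $u$ such that $\Phi_u(D)\subset\Omega\cap\{Y<0\}$.

**[III] One training set for all extensions.** Part [II] used only the three properties listed after (7). The tuples $(I,j,p,(p_i))$ with these properties form a compact set that does not depend on the extension. By continuous dependence of flows on parameters, a pair $(D,u)$ that works for one tuple works for all nearby tuples. Finitely many pairs thus suffice, and their balls have volume at least some $\kappa>0$ that depends only on the seed and $\Omega$.

Let $E\subset\Omega$ be the set on which exactly one of $F>0$ and $Y>0$ holds. For each $z\in D$, either $z$ or $\Phi_u(z)$ lies in $E$. The sets $D$ and $\Phi_u(D)$ are disjoint and the flow preserves volume, so $E$ has volume at least $\kappa$.

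As the extension, $j$ and $\tau$ vary, the sets $E$ form a class of finite VC dimension, because symmetric difference with a fixed set preserves that dimension. A sufficiently large uniform sample $T$ from $\Omega$ meets all of them with high probability, and it almost surely avoids $\{Y=0\}$. **Q. E. D.**

**Corollary :** *For every seed and training set as in Theorem 2, the smallest completely fault tolerant extension has between $2m-2$ and $2m+O(\sqrt m)$ hidden units. Replication needs at least $3m$.*

**Proof :** The first statement combines Theorems 1(i) and 2. For the second, apply Theorem 2 to the seed itself with $\tau=0$. It shows that some output link is essential, so the theorem of [1] applies. **Q. E. D.**

The proof shows that almost every large random sample near the decision surface can serve as $T$. Moreover, if each seed unit has a single input link, cutting that link holds the unit at a constant. For such seeds the corollary holds in the literal fault model of [1] as well.

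## V Lower Bounds for Hard-Limiting Nets and for One Hidden Layer

The referee relies on the smoothness of the logistic function. Without smoothness, TMR is asymptotically optimal, even among nets that discard the seed. A *hard limiter* outputs 1 if its resultant input is positive and 0 otherwise.

**Theorem 3 :** *Let the seed have one hidden layer of $m$ hard limiters with linearly independent input weight vectors. Let its single output be a function of the hidden outputs alone that depends on each of them. For every $f\ge1$ there is a finite training set, labeled by the seed, such that every hard-limiting net that classifies it correctly with up to $f$ hidden units stuck at 0 or 1 has at least $(2f+1)(m-1)$ hidden units.*

**Proof :** Use $z_1,\dots,z_m$ as coordinates again. Put $N=(2f+1)m$ and $G=(N+1)2^N+1$. For each $j$, choose signs $s_i$ of the other coordinates for which the sign of $z_j$ decides the label. Include in $T$ all pairs $z^+,z^-$ of the form

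$$z_j^\pm=\pm\tfrac13,\qquad z_i^\pm=s_ig_i\quad(i\ne j),\qquad g_i\in\{1,\dots,G\}.$$

The two members of a pair have different labels.

Consider a net with fewer than $(2f+1)(m-1)$ hidden units. Assign to each unit a coordinate on which its input weight has largest magnitude. Some coordinate $j$ is not assigned to the output unit and is assigned to at most $2f$ hidden units. Call these units special.

Take a nonspecial unit, with input weights $w$ and assigned coordinate $i\ne j$, and fix the hidden outputs that feed it. It can distinguish the members of a pair for coordinate $j$ only if $w_j\ne0$ and its resultant input at $z_j=0$ has magnitude at most $|w_j|/3\le|w_i|/3$. With the other $g_l$ fixed, this occurs for at most one value of $g_i$. There are at most $N+1$ units and $2^N$ settings of the hidden outputs. By the choice of $G$, some pair is not distinguished by any nonspecial unit under any setting.

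Split the special units into sets $S_+$ and $S_-$ of size at most $f$. Define hidden outputs $h$ in order. Given the earlier outputs, a unit in $S_+$ takes its response to $z^-$, a unit in $S_-$ takes its response to $z^+$, and any other unit takes its common response to both.

The vector $h$ occurs on input $z^+$ when the units of $S_+$ are stuck at these values. It also occurs on input $z^-$ when those of $S_-$ are stuck. The output unit is nonspecial, so it gives the same answer in both cases, and one answer is wrong. **Q. E. D.**

A majority vote over $2f+1$ copies uses $(2f+1)(m+1)$ hidden units, so the factor $2f+1$ is exact. The same training set is classified by $m$ steep logistic hidden units. For one stuck hidden unit, this task therefore needs $3m-3$ hard limiters but only $2m+O(\sqrt m)$ logistic units.

The referee also adds layers. The next result shows that additional layers or direct links cannot be avoided altogether. Its proof is an instance of the discriminator argument of Hajnal et al. [14].

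**Theorem 4 :** *For every even $P\ge4$, there is a set of $P$ patterns in the plane, classified by a net with two logistic hidden units, with the following property. Every logistic net with one hidden layer and no direct input–output links that tolerates its output bias being stuck at $\pm W$ has more than $P$ hidden units.*

**Proof :** The curve $\sigma(x_1)+\sigma(x_2)=3/2$ lies in the positive quadrant, where the left side is strictly concave. Any $P$ points on it are thus the vertices of a convex polygon. Move them slightly to alternate sides of the curve, keeping the polygon convex. The two-unit net then gives them labels $y_k=\pm1$ that alternate around the polygon.

A half-plane contains consecutive vertices, whose labels sum to at most 1 in magnitude. For a hidden unit $h$ of any net as in the statement, $h=\int_0^1\mathbf 1[h>u]\,du$, and each set $\{h>u\}$ is a half-plane, the whole plane or empty. Hence $|\sum_ky_kh(x^k)|\le1$, where $x^k$ is the $k$th pattern.

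Let the net have $M$ hidden units with output weights $v_j$. Tolerating both bias faults requires $y_k\sum_jv_jh_j(x^k)>W$ for every $k$. Summing over $k$ gives $PW<\sum_j|v_j|\le MW$. **Q. E. D.**

In particular, replication fails on this task with any number of groups up to $P/2$, and retraining a hidden layer of that size does not help.

## VI Conclusion

The bound of three groups in [1] reflects the replication scheme. When units may be added in any way to a logistic net with $q$ and $\log\log H$ of order $o(m)$, the worst-case redundancy for complete single-fault tolerance is $2+o(1)$. For hard limiters the factor 3 is asymptotically necessary on suitable tasks, for every design.

These results count hidden units and assume exact real arithmetic. The referees add layers and links and use weights of extreme magnitude and precision, so we do not claim a hardware saving over TMR. Theorem 2 concerns extensions only. We have not settled whether a logistic net that discards the seed can always use a factor smaller than 2.

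## VII Appendix

The proof of Theorem 1(ii) needs division, which we obtain by range reduction followed by the usual Newton iteration.

**Lemma 3 :** *For $n\ge1$ there is a program $\mathrm{inv}$ with $O(n)$ steps such that $|w\,\mathrm{inv}(w)-1|\le2^{-2^n}$ whenever $2^{-2^n}\le|w|\le1$.*

**Proof :** Maintain a number $y$ and put $v=wy$. Start with $y=w$ and $M=2^{2^n}$, so that $v\in[M^{-2},1]$. Multiply $y$ by $\max\{1,M(2-Mv)\}$. The new value of $v$ is $\max\{v,\,Mv(2-Mv)\}\le1$. It is also at least $1/M$, since $v<1/M$ implies $Mv(2-Mv)\ge Mv\ge1/M$.

Replace $M$ by $\sqrt M$ and repeat. After $n+1$ rounds, $v\in[1/2,1]$. Now apply $y\leftarrow y(2-v)$ a total of $n$ times. Each application squares $1-v$. Return $y$. **Q. E. D.**

**Proof of Theorem 1(ii) :** Let $\Lambda=\log\log H$ and $s=\lfloor\min\{m^{1/3},\sqrt{m/\Lambda}\}\rfloor$. Add fewer than $s^2$ idle units so that $s^2$ divides the number of hidden units. We continue to call this number $m$; it is still at most $H$. Put

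$$\theta=H^{-m-2},\qquad\eta=\theta/m,\qquad\zeta=H^{-5m-17},\qquad\epsilon=\zeta^3,\qquad C=1000H^2/\zeta^2.$$

Then $\epsilon\le1/(C+1)$, $3H\epsilon\le\zeta/4$ and $H\epsilon\le\theta/6$. Couple the copies by

$$a_k=z_k(x,A),\qquad b_k=z_k(x,B)+\sum_{l<k}\eta_{kl}\,d_l, \tag{8}$$

with gains $\eta_{kl}\in[0,\eta]$ chosen in part [II].

**[I] Only large faults matter.** Suppose a vector $h\in[0,1]^m$ satisfies $|h_k-\sigma(z_k(x,h))|\le\theta$ for all $k$. By (1), (2) and induction, $h_k$ is within $\theta H^{k-1}$ of its value in the seed. The output sums are then within $\theta H^m\le\mu/2$ of the $Y_i$. The coupling in (8) is at most $\theta$ in magnitude, so a copy without a fault always meets this condition.

If $A_j$ or $B_j$ is faulty, then $d_k=0$ for $k<j$ and $a_k=b_k$ for $k\le j$. The healthy twin outputs $\sigma(a_j)$, so the faulty unit deviates by exactly $|d_j|$. Call the fault *large* if $|d_j|\ge\theta$. In the absence of a large fault, both copies give output sums within $\mu/2$ of the $Y_i$.

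The referee will return

$$\hat Y_i=(1-v)\,Y_i^A+v\,Y_i^B.$$

It suffices to compute a verdict $v$ that always lies in $[0,1]$, equals 1 for a large fault in $A$, and equals 0 for a large fault in $B$.

**[II] Choice of the gains.** We claim that the gains can be chosen so that, for every $x\in T$ and every large fault at an index $j$,

$$\big|\,|a_k|-|b_k|\,\big|\ge\zeta\quad\text{for all but at most one }k>j. \tag{9}$$

Choose the gains independently and uniformly in $[0,\eta]$. Fix $x$, $j$, the faulty copy, and the value $u=d_j$. The admissible values of $u$ satisfy $|u|\ge\theta$, lie in an interval of length 1, and do not depend on the gains.

Call $k>j$ bad if $||a_k|-|b_k||<3\zeta$. This event depends only on the gains into units up to $k$. When all of these except $\eta_{kj}$ are fixed, $a_k$ is constant and $b_k$ is a constant plus $\eta_{kj}u$. The bad values of $b_k$ lie in two intervals of length $6\zeta$, so the conditional probability that $k$ is bad is at most $12\zeta/(\eta\theta)$. Two given indices are therefore both bad with probability at most $(12\zeta/(\eta\theta))^2$.

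The weights from hidden units into any unit of (8) have total magnitude at most $H+1$. By induction, $a_k$ and $b_k$ are $H^m$-Lipschitz functions of $u$. Choose at most $2H^m/\zeta$ admissible values such that every admissible value is within $\zeta H^{-m}$ of a chosen one. The probability that two indices are bad for some $x$, $j$, copy and chosen value is at most

$$|T|\cdot2m\cdot\frac{2H^m}{\zeta}\cdot\frac{m^2}{2}\cdot\left(\frac{12\zeta}{\eta\theta}\right)^2\le288\,H^{5m+14}\zeta=288\,H^{-3}<1.$$

Fix gains for which this does not happen. Passing from a chosen value to a nearby admissible one moves each of $a_k,b_k$ by at most $\zeta$. This proves (9).

From now on, assume a large fault at index $j$.

**[III] Locating the fault and collecting the data.** Divide the indices into consecutive blocks $g=1,\dots,m/s^2$, each with positions $p=1,\dots,s^2$. Let the fault be at position $p^*$ of block $g^*$. Let $0<\lambda\le\theta/4$ be a small number, fixed in part [V]. Compute

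$$f_g=\varphi\Big(2\lambda^{-s^2}\Big|\sum_p\lambda^pd_{g,p}\Big|\Big),\qquad I_g=\max\Big\{0,\ f_g-\sum_{g'<g}f_{g'}\Big\}.$$

For $g<g^*$ we have $f_g=0$. For $g=g^*$ the inner sum has magnitude at least $\lambda^{p^*}(\theta-\lambda/(1-\lambda))\ge\lambda^{s^2}\theta/2$, so $f_{g^*}=1$. Hence $I_g$ is exactly the indicator of $g^*$.

Put $\Delta_k=b_k-a_k$, which is affine in the outputs of the two copies, and compute

$$\hat d_p=\Big(\sum_g\lambda^{-g}I_g\Big)\sum_g\lambda^gd_{g,p},\qquad\hat\Delta_p=\Big(\sum_g\lambda^{-g}I_g\Big)\sum_g\lambda^g\Delta_{g,p}.$$

Blocks before $g^*$ contribute nothing, and $|d_k|\le1$, $|\Delta_k|\le2H+1$. As $\lambda\to0$, these numbers therefore tend to $d_{g^*,p}$ and $\Delta_{g^*,p}$, uniformly over all patterns and large faults. For small $\lambda$, the number $\varphi(|\hat d_p|)$ is 0 for $p<p^*$ and 1 for $p=p^*$. The formula used for $I_g$ then gives the exact indicator $J_p$ of $p^*$.

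Identify the positions with $(\mathbb Z/s\mathbb Z)^2$. Partition each block in three ways: into rows, into columns, and into diagonals of constant coordinate sum. Order each of these lines by unit index, and regard it as a chain with checksums (3). The three lines through $j$ meet only at $j$. Hence at least two of them avoid the exceptional index in (9). Call such lines *good*.

Fix one of the three partitions. Sums of the $J_p$ give the indicator of the line through $j$, and the indicator of the rank $t_0$ of $j$ on that line. Using these and the $I_g$ as multipliers, the program selects the line's exact checksums in $O(m/s)$ steps and its values $\hat d,\hat\Delta$ in $O(s^2)$ steps.

**[IV] Decoding a good line.** Suppose first that the exact values $d_t,\Delta_t$ along the line are available. Define

$$G_t(z)=\sigma(z+\Delta_t)-\sigma(z),\qquad\omega_t(z)=\min\{\rho(z),\rho(z+\Delta_t)\},\qquad w_t(z)=\omega_t(z)\,G_t'(z),$$

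$$N_t(z)=\mathrm{inv}(w_t(z))\;\omega_t(z)\,\big(G_t(z)-d_t\big).$$

In Lemma 3, take the least $n$ with $2^{-2^n}\le\epsilon_s$. Then $n=O(s+\log m+\Lambda)$. Since $\sigma'=\sigma(1-\sigma)$, evaluating $N_t$ takes $O(n)$ steps.

We verify (5) for $t>t_0$. Both units at this index are healthy, so $A_t=\sigma(a_t)$ and $G_t(a_t)=d_t$. Let $\xi=z-a_t$ with $|\xi|\le3H\epsilon_t\le\zeta/4$. By (9), $|z|$ and $|z+\Delta_t|$ differ by at least $\zeta/2$. Using (1) and the inequality $\cosh(\alpha+\beta)\ge\cosh\alpha\cosh\beta$ for $\alpha,\beta\ge0$, we get

$$1\ge|w_t(z)|=1-\frac{\min\{\rho(z),\rho(z+\Delta_t)\}}{\max\{\rho(z),\rho(z+\Delta_t)\}}\ge\tanh^2\frac\zeta4\ge\frac{\zeta^2}{25}\ge\epsilon_s.$$

So Lemma 3 applies, and $|\mathrm{inv}(w_t(z))|\le50/\zeta^2$. By (1), $\omega_t(z)\,|G_t''(y)|\le4$ for $y$ between $a_t$ and $z$. Taylor's theorem then gives

$$\big|\omega_t(z)\big(G_t(z)-d_t\big)-w_t(z)\,\xi\big|\le2\xi^2.$$

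Therefore

$$|N_t(z)-\xi|\le\epsilon_s|\xi|+\frac{100\,\xi^2}{\zeta^2}\le\Big(3H+\frac{900H^2}{\zeta^2}\Big)\epsilon_t^2\le C\epsilon_t^2.$$

By Lemma 2, $R_{t_0}$ is within $H\epsilon\le\theta/6$ of $A_j-\sigma(a_j)$.

**[V] The verdict and the count.** The numbers $R_t$ are continuous functions of the checksums and of the $d_t,\Delta_t$. These functions do not involve $\lambda$, and their arguments lie in a fixed compact set. By uniform continuity, we can fix $\lambda$ so small that part [III] holds and using $\hat d,\hat\Delta$ changes each $R_t$ by at most $\theta/6$.

On a good line, the computed $R_{t_0}$ is then within $\theta/3$ of $A_j-\sigma(a_j)$. The latter has magnitude at least $\theta$ if $A_j$ is faulty, and it is 0 if $B_j$ is faulty. So $\varphi(|R_{t_0}|)$ is the correct verdict. The program selects $R_{t_0}$ with the rank indicator, and takes $v$ to be the median of the verdicts from the three partitions. At least two of the three lines are good, so $v$ is correct for every large fault. It lies in $[0,1]$ in all other cases too, as part [I] requires.

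The program has

$$O\big(m/s+s^2+s(s+\log m+\Lambda)+q\big)=O\big(m^{2/3}+\sqrt{m\Lambda}+q\big)$$

steps, and the idle units add only $O(s^2)$. Copy $A$ contains the seed's hidden units unchanged, so Lemma 1 gives the required extension. **Q. E. D.**
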